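\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemme}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{hyp}{Assumption}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\ep}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{Wardrop equilibria with power costs: pure strategies, degenerate anisotropic PDEs and Monge's problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the long-term continuous model of congested traffic, an equilibrium may split the commuters of one origin among many paths. We show that this can be avoided. Consider a network with $C^{1,1}$ directions and costs $\delta_k(x)+a_k(x)m^{q-1}$, with Lipschitz coefficients and $1<q\le2$. For absolutely continuous sources and any sinks reachable at finite cost, there is an equilibrium in which the origin determines the path. The same holds for every $q>1$ if the directions and the $\delta_k$ are constant, and in the standard isotropic model. The main step concerns the associated degenerate PDE with measure data: the absolutely continuous part of the right-hand side vanishes almost everywhere on the set without traffic. For Lipschitz $\delta_k$, this property can fail for every $q>2$. Finally, without congestion, Monge's problem can have no solution on the planar cartesian network, with a $C^\infty$ cost and bounded densities.
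\end{abstract}

\section{Introduction}

Wardrop's equilibrium \cite{W} describes a congested network in which no commuter gains time by changing path. Continuous versions were introduced in \cite{CJS} and derived from dense networks in \cite{BaC,H1}. Their equilibria are probability measures on paths. For a game theorist these are mixed strategies, and in optimal transport they are solutions in the sense of Kantorovich. We ask whether each origin can be given one path, and hence one destination, as in Monge's problem.

\subsection{Presentation of the continuous model}

We use the long-term model of Hatchi \cite{H2}. Let $\Omega\subset\RR^d$, $d\ge2$, be a bounded connected Lipschitz domain, let $q>1$ and let $p=q/(q-1)$.

\textbf{Directions and congestion:} There are $N$ families of one-way streets, with directions $v_1(x),\dots,v_N(x)$. When family $k$ carries the flow $m$, its unit cost is $g_k(x,m)$. We set $G_k(x,m)=\int_0^m g_k(x,s)\,ds$ and $X_k=v_k\cdot\nabla$. The volume coefficients of \cite{H2} are absorbed in the costs.

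\textbf{Marginals:} Sources and sinks are probability measures $f_-$ and $f_+$ on $\Ob$, and $f=f_+-f_-$. The transport plan is not prescribed.

\textbf{Paths and equilibria:} A generalized curve is a pair $\omega=(\gamma,\ell)$ of continuous maps from $[0,\infty)$ to $\Ob$ and $\RR_+^N$. The components $\ell_k$ are nondecreasing and, for some $L=L(\omega)<\infty$,
\[
\sum_k\ell_k(s)=\min(s,L),\qquad \gamma(s)=\gamma(0)+\sum_k\int_0^s v_k(\gamma)\,d\ell_k .
\]
Thus $\ell_k$ records the use of family $k$. Up to parametrization, these are the curves of \cite{H2}. They form a complete separable metric space $\Lc$ for the uniform distance. Let $e_0(\omega)=\gamma(0)$ and $e_1(\omega)=\gamma(L)$. A measure $Q$ on $\Lc$ induces the flows
\[
m_k^Q=\int_\Lc\gamma_\#(d\ell_k)\,dQ(\omega).
\]
We call $Q$ admissible if ${e_0}_\#Q=f_-$, ${e_1}_\#Q=f_+$ and each $m_k^Q$ has a density in $L^q(\Omega)$.

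\begin{defi}
A Wardrop equilibrium is an admissible $Q$ that minimizes $\sum_k\int_\Omega G_k(x,m_k^Q)\,dx$. A measure $Q$ on $\Lc$ is pure if $Q=R_\#({e_0}_\#Q)$ for a Borel map $R:\Ob\to\Lc$ with $e_0\circ R=\mathrm{id}$.
\end{defi}

By convexity, an admissible $Q$ is an equilibrium exactly when it minimizes the total travel time for the frozen costs $g_k(x,m_k^Q(x))$. For $p>d$ this can be expressed through geodesics and optimal plans for the congested metric \cite{H1}. The map $T=e_1\circ R$ of a pure equilibrium then solves Monge's problem for that metric.

\subsection{Assumptions and main results}

\begin{hyp}\label{A1}
The $v_k$ are of class $C^{1,1}$ near $\Ob$, and $\max_k\xi\cdot v_k(x)\ge c_0|\xi|$ on $\Ob\times\RR^d$ for some $c_0>0$.
\end{hyp}

\begin{hyp}\label{A2}
$g_k(x,m)=\delta_k(x)+a_k(x)m^{q-1}$, where $\delta_k\ge0$ and $a_k>0$ are Lipschitz on $\Ob$.
\end{hyp}

\begin{hyp}\label{A3}
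Either $q\le2$, or all the $v_k$ and $\delta_k$ are constant.
\end{hyp}

\begin{hyp}\label{A4}
$|\int\vp\,df|\le C\|\nabla\vp\|_{L^p}$ for every $\vp\in C^1(\Ob)$.
\end{hyp}

The last assumption is necessary for an admissible $Q$ to exist. In the range $q<d/(d-1)$ of \cite{H2}, Assumptions \ref{A3} and \ref{A4} hold automatically.

\begin{theo}\label{main}
Under Assumptions \ref{A1}--\ref{A4}, if $f_-\in L^1(\Omega)$ then there exists a pure Wardrop equilibrium. If also $f_+\in L^1(\Omega)$, it can be chosen so that $T=e_1\circ R$ is invertible almost everywhere.
\end{theo}

No smoothness, upper bound or lower bound is required of the densities. It would not be enough for $f_-$ to have no atoms. Take the cartesian network with constant coefficients in the unit square, with $f_-$ uniform on the left side and $f_+$ uniform in the square. The equilibrium flow is horizontal, so each source must serve a whole segment.

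With $b_k=a_k^{1-p}$, the equilibrium flows are given by a solution $u\in W^{1,p}(\Omega)$ of the Neumann problem
\begin{equation}\label{pde}
\rho_k=b_k(X_ku-\delta_k)_+^{p-1},\qquad \sigma=\sum_k\rho_kv_k,\qquad \int_\Omega\sigma\cdot\nabla\vp=\int\vp\,df\quad\forall\vp\in C^1(\Ob).
\end{equation}
The set without traffic is $E=\{x\in\Omega:\rho_1=\dots=\rho_N=0\}$. The core of the paper is the following result.

\begin{theo}\label{loc}
Let $f$ be a finite signed measure on $\Ob$, let Assumptions \ref{A1}--\ref{A4} hold and let $u$ solve \eqref{pde}. Then the absolutely continuous part of $f$ vanishes almost everywhere on $E$.
\end{theo}

This would be immediate if $\sigma$ were weakly differentiable, but with measure data that fails even for the Laplacian. For general continuous vector fields the conclusion is false, by Alberti's theorem \cite{Al}: a tree of thin channels can drain a fat Cantor set on which the field is zero. Theorem \ref{loc} says that equilibrium excludes such trees.

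Both theorems also hold in the isotropic model with cost $1+m^{q-1}$, for every $q>1$ (Theorem \ref{iso}). Two examples show their limits.

\begin{theo}\label{ex}
Consider a square in $\RR^2$, with the four directions $(\pm1,\pm1)$.
\begin{enumerate}
\item There are a $C^\infty$ function $\delta\ge1$ and bounded probability densities $f_\pm$ such that, for the uncongested cost
\[
c(x,x')=\inf_{\gamma:\,x\to x'}\int\delta(\gamma)\max(|\dot\gamma_1|,|\dot\gamma_2|)\,ds,
\]
the optimal transport plan is unique and is not induced by a map.
\item For every $q>2$ there are positive Lipschitz $\delta_k$, constant $a_k$ and $f\in L^\infty$ for which the conclusion of Theorem \ref{loc} is false.
\end{enumerate}
\end{theo}

For the data of the first example, adding $\ep m^{q-1}$ to the cost, with any $\ep>0$ and $q\le2$, restores a pure equilibrium.

Deterministic equilibria have so far been obtained from regularity theory. Brasco, Carlier and Santambrogio \cite{BCS} proved Sobolev and $L^\infty$ bounds in the isotropic model and then applied the DiPerna--Lions theory. This requires smooth densities bounded away from zero; see \cite{CGHP} for variable coefficients. The Sobolev estimate was extended to the cartesian network in \cite{BrC} and to arbitrary constant directions in \cite{H2}, both for Sobolev data. Variable directions were left open in \cite{H2}. Later results include continuity of the isotropic flow \cite{CF}, Lipschitz bounds for cartesian equations \cite{BBLV} and, without thresholds or right-hand side, their $C^{1,\alpha}$ regularity in every dimension \cite{GLWZ}. None of them applies to integrable data.

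We do not prove the Sobolev regularity asked for in \cite{H2}, nor uniqueness of trajectories. We show that they are not needed for the existence of a deterministic equilibrium. Whether Theorem \ref{main} holds without Assumption \ref{A3} remains open.

For the Laplacian with measure data, Theorem \ref{loc} follows from \cite{ABC,APR}, which use singular integrals. For the $p$-Laplacian with $L^2$ data it follows from the Sobolev regularity of the flux \cite{Lou,CM}. Monge's problem is solvable for crystalline norms \cite{AKP}, for all norms \cite{CDP} and for smooth, strongly convex Finsler metrics \cite{BB}. The first example above shows that these results do not extend to a smooth weight times a crystalline norm. Its geometry is inspired by the Nikodym-type sets of \cite{La,AKP}.

The paper is organized as follows. Section 2 relates equilibria to \eqref{pde}. Section 3 proves Theorem \ref{loc} for bounded data, and Section 4 for measures. Section 5 deduces Theorem \ref{main}. Section 6 treats the isotropic model and Section 7 contains the examples.

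\section{Equilibria and Beckmann's problem}

Let $F(x,\xi)=\frac1p\sum_kb_k(\xi\cdot v_k-\delta_k)_+^p$. This function is convex and $C^1$ in $\xi$, and $c|\xi|^p-C\le F\le C|\xi|^p$. Hence $\int F(x,\nabla u)-\langle f,u\rangle$ has a minimizer in $W^{1,p}(\Omega)$, which solves \eqref{pde}. For $m\ge0$, Young's inequality gives
\[
G_k(x,m)\ge m\,X_ku-\tfrac{b_k}p(X_ku-\delta_k)_+^p,
\]
with equality only for $m=\rho_k(x)$. So $(\rho_k)$ is the unique solution of Beckmann's problem
\begin{equation}\label{beck}
\min\Big\{\sum_k\int_\Omega G_k(x,m_k):\ 0\le m_k\in L^q,\ \ \sum_k\int_\Omega m_kX_k\vp=\int\vp\,df\ \ \forall\vp\in C^1(\Ob)\Big\}.
\end{equation}

We use Smirnov's decomposition \cite{Sm} in the form given in \cite{Sa1} and \cite[Theorem 4.10]{Sa2}. Let $\sigma\in L^1(\RR^d;\RR^d)$ and the finite measures $\mu,\nu\ge0$ have compact support, with $\dv\sigma=\mu-\nu$. Then there is a measure $P$ on rectifiable curves, possibly constant and parametrized by arc length, such that:
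\begin{itemize}
\item the initial and final points have laws $\mu$ and $\nu$;
\item $\int\gamma_\#(ds)\,dP\le|\sigma|\,dx$;
\item $\dot\gamma=\frac{\sigma}{|\sigma|}(\gamma)$ almost everywhere along $P$-almost every curve.
\end{itemize}

For finite measures $\mu,\nu\ge0$ on $\Ob$ with $\nu-\mu=f$, define
\[
\Ec(\mu,\nu)=\{Q\ge0:\ {e_0}_\#Q=\mu,\ {e_1}_\#Q=\nu,\ m_k^Q\le\rho_k\,dx\text{ for all }k\}.
\]

\begin{lemme}\label{lemE}
The set $\Ec(\mu,\nu)$ is nonempty and narrowly compact. If $Q\in\Ec(\mu,\nu)$, then $m_k^Q=\rho_k\,dx$, and $Q$-almost every curve satisfies $\dot\gamma\ne0$ almost everywhere on $(0,L)$. The Wardrop equilibria are the elements of $\Ec(f_-,f_+)$.
\end{lemme}

\begin{proof}
Apply Smirnov's decomposition to $\sigma$, extended by zero. The curves stay in $\Ob$. Set $d\ell_k=\frac{\rho_k}{|\sigma|}(\gamma)\,ds$ and reparametrize by $\sum_k\ell_k$. This gives an element of $\Ec(\mu,\nu)$.

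The sets $\{L\le M\}$ are compact by Ascoli's theorem, and $\int L\,dQ\le\sum_k\int\rho_k$. So $\Ec(\mu,\nu)$ is tight. It is closed because $\omega\mapsto\int\vp(\gamma)\,d\ell_k$ is continuous and nonnegative for continuous $\vp\ge0$.

Let $Q\in\Ec(\mu,\nu)$ and $m_k'=\int\gamma_\#(1_{\{\dot\gamma\ne0\}}d\ell_k)\,dQ$. Since
\[
\vp(e_1\omega)-\vp(e_0\omega)=\sum_k\int_{\{\dot\gamma\ne0\}}X_k\vp(\gamma)\,d\ell_k,
\]
the family $(m_k')$ competes in \eqref{beck}. As $m_k'\le m_k^Q\le\rho_k$, uniqueness forces equality. Finally, the flows of every admissible measure compete in \eqref{beck}, which gives the last assertion.
\end{proof}

\section{The set without traffic for bounded data}

\begin{prop}\label{bdd}
Theorem \ref{loc} holds when $f\in L^\infty(\Omega)$.
\end{prop}

We first regularize the equation. Let $\alpha=\min(p,2)$. For $n\ge1$ put
\[
\pi_n(s)=\min(s^{p-2},n)\ \text{ if }s>0,\qquad \pi_n(s)=0\ \text{ if }s\le0,\qquad \beta_n(s)=s\,\pi_n(s).
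\]
Then $\beta_n$ is Lipschitz and $c\pi_n\le\beta_n'\le C\pi_n$. Let $u_n\in W^{1,2}(\Omega)$ be the solution with zero mean of
\begin{equation}\label{reg}
\sum_k\int_\Omega\rho_k^nX_k\vp=\int_\Omega f\vp,\qquad \rho_k^n=b_k\big(\pi_n(y_k^n)+\tfrac1n\big)y_k^n,\qquad y_k^n=X_ku_n-\delta_k .
\end{equation}
The flux is Lipschitz and strongly monotone in $\xi$, and Lipschitz in $x$ with constant $C_n(1+|\xi|)$. So $u_n$ exists, and difference quotients give $u_n\in W^{2,2}_{\rm loc}$. Set $W_n=1+\sum_k\pi_n(y_k^n)(y_k^n)^2$.

\begin{lemme}\label{approx}
The integrals $\int_\Omega W_n$ are bounded. Along a subsequence, $\frac1n\int_\Omega|y^n|^2\to0$ and $(y_k^n)_+\to(X_ku-\delta_k)_+$ in measure.
\end{lemme}

\begin{proof}
Assumption \ref{A1} gives $|\nabla u_n|\le C(1+\max_k(y_k^n)_+)$. Also $\pi_n(s)s^2\ge s^\alpha$ for $s\ge1$, so $|\nabla u_n|^\alpha\le CW_n$. Testing \eqref{reg} with $u_n$ and using $\delta_k\ge0$, we get
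\[
\int W_n+\frac1n\int|y^n|^2\le C+C\|\nabla u_n\|_{L^1}\le C+C\Big(\int W_n\Big)^{1/\alpha}.
\]
This proves the first claim, and a subsequence converges weakly in $W^{1,\alpha}$ to some $\bar u$. For $j\le n$, the convex function $\int_0^s\beta_j$ is at most $\pi_n(s)s^2$. Lower semicontinuity, followed by $j\to\infty$, gives $(X_k\bar u-\delta_k)_+\in L^p$. Hence $\bar u\in W^{1,p}$.

Let $\vp\in C^1(\Ob)$ and $z_k=X_k\vp-\delta_k$. Testing \eqref{reg} with $u_n-\vp$ and then using \eqref{pde}, we find
\begin{multline*}
\lim_n\sum_k\int b_k\Big[(\beta_n(y_k^n)-\beta_n(z_k))(y_k^n-z_k)+\tfrac1n(y_k^n-z_k)^2\Big]\\
=\sum_k\int\big(\rho_k-b_k(z_k)_+^{p-1}\big)X_k(\bar u-\vp).
\end{multline*}
The right-hand side tends to $0$ as $\vp\to u$ in $W^{1,p}$. Both terms in the bracket are nonnegative. Where $z_k\le M$ and $|(y_k^n)_+-(z_k)_+|\ge\ep$, the first one is at least a constant $c(\ep,M)>0$ independent of $n$. Both convergences follow.
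\end{proof}

For the rest of this section fix $t\in(0,1]$, take $n\ge t^{p-2}$ in this subsequence and put $\kappa=1/n$. We drop the index $n$ from $u_n,y^n,\rho^n,W_n$. With $r=p+4$, define
\begin{gather*}
H=\Big(t^r+\sum_k(y_k)_+^r\Big)^{1/r},\qquad h_k=\frac{(y_k)_+}H,\qquad \pi_k=\pi_n(y_k),\qquad \Pi=\pi_n(H),\\
D=H^{\alpha-2}\sum_{l,m}(\pi_l+\kappa)\,h_m^{p+2}\,|X_ly_m|^2 .
\end{gather*}
Constants $C$ depend neither on $t$ nor on $n$.

\begin{lemme}\label{cacc}
If $\zeta\in C_c^\infty(\Omega)$ and $0\le\zeta\le1$, then $\limsup_n\int\zeta^2D\le Ct^{\alpha-p}$.
\end{lemme}

\begin{proof}
\textbf{Step 1: elementary bounds.} The definitions give
\[
h_k^p\Pi\le\pi_k,\qquad \beta_n(y_k)\le\Pi H,\qquad H^{\alpha-2}/\Pi\le t^{\alpha-p},\qquad |\nabla u|\le C(1+H),
\]
and $\pi_k\le\Pi$ if $p\ge2$. With $M=\max(1,y_1,\dots,y_N)$ we have $H\le CM$ and $M^2\pi_n(M)\le W$. Hence $H+\Pi H^\alpha\le CW$, and $\Pi(1+H)^2\le CW$ if $p\ge2$. Set
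\[
K=t^{\alpha-p}W+t^{-p}\kappa(1+|y|^2).
\]
Since $|\rho|\le C(\Pi H+\kappa|y|)$, we obtain
\begin{gather}
(1+|\rho|)^2\frac{H^{\alpha-2}}{\Pi}+(1+|\rho|)H^{\alpha-1}+H^{\alpha-2}(\pi_l+\kappa)y_l^2\le CK,\label{K1}\\
(\Pi+\kappa)(1+H)^2\le CK\qquad\text{if }p\ge2.\label{K2}
\end{gather}
Call a term \emph{controlled} if its absolute value is at most $C\int(\zeta\sqrt{KD}+K)$. By Lemma \ref{approx}, $\limsup_n\int K\le Ct^{\alpha-p}$. Since $\int\zeta^2D$ is finite, it suffices to prove that it is controlled.

\textbf{Step 2: the test functions.} Let $\Phi=H^\alpha/\alpha$, viewed as a function of $y\in\RR^N$, and denote its derivatives by subscripts. Put $\psi_k=\Phi_k(y)=H^{\alpha-1}h_k^{r-1}$. We have
\[
\Phi_{km}=H^{\alpha-2}\big[(r-1)h_k^{r-2}1_{k=m}-(r-\alpha)h_k^{r-1}h_m^{r-1}\big].
\]
As $\sum h_k^r\le1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{coer}
\sum_{k,m}\Phi_{km}\xi_k\xi_m\ge(\alpha-1)H^{\alpha-2}\sum_mh_m^{p+2}\xi_m^2 .
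\end{equation}
The third derivative $\Phi_{kmj}$ is bounded by $CH^{\alpha-3}h_m^{r-3}$ if $m=j$, and by $CH^{\alpha-3}(h_mh_j)^{r-2}$ otherwise. By the choice of $r$,
\[
|\Phi_{km}|\le CH^{\alpha-2}h_k^{p/2}h_m^{1+p/2},\qquad |\Phi_{kmj}|\le CH^{\alpha-3}h_m^{p/2}h_j^{1+p/2}.
\]
Using $h_k^p\Pi\le\pi_k$, we deduce
\begin{equation}\label{der}
|X_l\psi_k|^2\le\frac{CH^{\alpha-2}D}{\pi_l+\kappa},\qquad |X_k\psi_k|^2\le\frac{CH^{\alpha-2}D}{\Pi},\qquad |X_m(\Phi_{km}(y))|^2\le\frac{CH^{\alpha-4}D}{\Pi}.
\end{equation}

\textbf{Step 3: differentiating along the streets.} Let $Z_{lk}=[X_l,X_k]$, a Lipschitz vector field. For $\eta\in W^{1,2}_{\rm loc}$ and compactly supported $\psi\in W^{1,2}$,
\[
\int\dv(\eta v_l)\dv(\psi v_k)=\int X_k\eta\,X_l\psi-\int\eta\,Z_{lk}\psi-\int\eta\,\psi\,X_l(\dv v_k).
\]
For smooth functions this follows from two integrations by parts, and in general from density. Take $\eta=\rho_l$ and $\psi=\zeta^2\psi_k$, and sum over $k$ and $l$. Equation \eqref{reg} yields
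\begin{align}
\sum_{k,l}\int\zeta^2X_k\rho_l\,X_l\psi_k={}&-\sum_k\int f\dv(\zeta^2\psi_kv_k)+\sum_{k,l}\int\rho_l\dv\big(\psi_kv_kX_l\zeta^2\big)\notag\\
&+\sum_{k,l}\int\rho_l\psi_k\big(Z_{lk}\zeta^2+\zeta^2X_l\dv v_k\big)+\sum_{k,l}\int\zeta^2\rho_lZ_{lk}\psi_k .\label{id}
\end{align}
The first three sums on the right are at most $C\int(1+|\rho|)\big(\zeta\sum_k|X_k\psi_k|+H^{\alpha-1}\big)$. By \eqref{der} and \eqref{K1}, they are controlled.

On the left, write
\begin{gather*}
X_k\rho_l=b_l(\beta_n'(y_l)+\kappa)(X_ly_k+e_{kl})+(\pi_l+\kappa)y_lX_kb_l,\\
e_{kl}=X_ky_l-X_ly_k=Z_{kl}u-X_k\delta_l+X_l\delta_k .
\end{gather*}
By \eqref{coer}, the terms containing $X_ly_k$ contribute at least $c\int\zeta^2D$. The terms containing $X_kb_l$ are controlled, by \eqref{der} and \eqref{K1}.

If the $v_k$ and $\delta_k$ are constant, then $e_{kl}=0$ and $Z_{lk}=0$, and the proof is complete. Otherwise $p\ge2$ and $\alpha=2$, by Assumption \ref{A3}. Since $|e_{kl}|\le C(1+H)$, the terms containing $e_{kl}$ are controlled by \eqref{der} and \eqref{K2}.

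\textbf{Step 4: the commutator, for $p\ge2$.} There remains the last sum in \eqref{id}. Fix $k,l$, write $Z=Z_{lk}$ and split $\rho_l=\kappa b_ly_l+b_l\beta_n(y_l)$. Since the directions span $\RR^d$, \eqref{der} gives $|\nabla\psi_k|^2\le CD/\kappa$. So the first part is controlled.

For the second part, $D$ gives no uniform bound on derivatives in the direction $Z$. We exchange the derivatives:
\[
Z\psi_k=\sum_m\Phi_{km}Zy_m,\qquad Zy_m=X_m(Zu)+[Z,X_m]u-Z\delta_m .
\]
The last two terms contribute at most $C\int\Pi H(1+H)$, which is controlled. The function $y\mapsto\beta_n(y_l)\Phi_{km}(y)$ is Lipschitz, so we may integrate the first term by parts:
\begin{align*}
\Big|\int\zeta^2b_l\beta_n(y_l)\Phi_{km}X_m(Zu)\Big|&=\Big|\int Zu\,\dv\big(\zeta^2b_l\beta_n(y_l)\Phi_{km}v_m\big)\Big|\\
&\le C\int(1+H)\Big[\Pi H+\zeta^2\pi_l|\Phi_{km}||X_my_l|+\zeta^2\Pi H|X_m(\Phi_{km})|\Big].
\end{align*}
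Now $X_my_l=X_ly_m+e_{ml}$ and $\pi_l\le\Pi$, so
\[
\pi_l|\Phi_{km}||X_my_l|\le C\sqrt{\Pi D}+C\Pi(1+H).
\]
Also $\Pi H|X_m(\Phi_{km})|\le C\sqrt{\Pi D}$ by \eqref{der}. By \eqref{K2}, all these terms are controlled.
\end{proof}

\begin{proof}[Proof of Proposition \ref{bdd}]
Let $\theta=(t/H)^p$ and test \eqref{reg} with $\zeta^2\theta$:
\[
\int f\zeta^2\theta=\sum_l\int\rho_l\theta X_l\zeta^2+\sum_l\int\zeta^2\rho_lX_l\theta .
\]
We have $|\rho_l|\theta\le C(t^{p-1}+\kappa|y|)$ and $X_l\theta=-p\theta H^{-1}\sum_mh_m^{r-1}X_ly_m$. Since $\pi_ly_l^2\le h_l^pH^p$,
\begin{equation}\label{flux}
|\rho_lX_l\theta|^2\le CD\,\theta^2H^{-\alpha}(\pi_l+\kappa)y_l^2\le CD\big(t^{p-\alpha}\theta h_l^p+t^{-\alpha}\kappa|y|^2\big).
\end{equation}
The functions $\theta$ and $h_l$ are bounded and depend continuously on $((y_k)_+)_k$. Apply the Cauchy--Schwarz inequality and let $n\to\infty$. Lemmas \ref{approx} and \ref{cacc} give
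\[
\Big|\int f\zeta^2\theta\Big|\le Ct^{p-1}+C\Big(\int_\Omega\theta\sum_lh_l^p\Big)^{1/2},
\]
where $\theta$ and $h_l$ are now computed from the solution of \eqref{pde}.

On $E$ we have $\theta=1$ and $h_l=0$. Outside $E$, $\theta\to0$ as $t\to0$. Dominated convergence gives $\int_Ef\zeta^2=0$, and $\zeta$ is arbitrary.
\end{proof}

\section{Extension to measure data}

We approximate $u$ by solutions with bounded data that coincide with $u$ outside a small set. The construction is a nonlinear, two-sided form of partial balayage \cite{GS}, and the estimates are of the type of Kato's inequality.

\begin{proof}[Proof of Theorem \ref{loc}]
Write $f=f^a\,dx+f^s$, with $f^s$ singular. For $\lambda>0$, let $w$ minimize
\[
\int_\Omega F(x,\nabla w)+\lambda\int_\Omega|w-u|
\]
over $W^{1,p}(\Omega)$, and put $z=u-w$. By the optimality condition, $w$ solves \eqref{pde} with a right-hand side $f_\lambda$ such that $|f_\lambda|\le\lambda$, and $f_\lambda=\lambda\operatorname{sign}z$ on $\{z\ne0\}$. Let
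\[
\tau=\nabla_\xi F(x,\nabla u)-\nabla_\xi F(x,\nabla w).
\]
Then $\tau\cdot\nabla z\ge0$, and $\tau=0$ almost everywhere on $\{z=0\}$. Using $u$ as a competitor shows that $\|\tau\|_{L^q}$ is bounded independently of $\lambda$.

Fix $0\le\zeta\in C_c^\infty(\Omega)$ and let $S=\int\zeta\,d|f^s|$. If $\phi\in W^{1,p}$ and $|\phi|\le1$, mollifying $\phi$ gives
\begin{equation}\label{test}
\Big|\int\tau\cdot\nabla(\zeta\phi)-\int(f^a-f_\lambda)\zeta\phi\Big|\le S .
\end{equation}

\textbf{Step 1: the set $\{z\ne0\}$ is small.} Let $T_\ep(s)=\max(-1,\min(1,s/\ep))$ and $j_\ep=T_\ep'(z)\,\tau\cdot\nabla z\ge0$. Take $\phi=T_\ep(z)$ in \eqref{test} and let $\ep\to0$:
\begin{equation}\label{kato}
\limsup_{\ep\to0}\int\zeta j_\ep+\lambda\int_{\{z\ne0\}}\zeta\le S+\eta_\lambda,\qquad \eta_\lambda=\int_{\{z\ne0\}}\big(\zeta|f^a|+|\tau||\nabla\zeta|\big).
\end{equation}
The numbers $\eta_\lambda$ are bounded and $\zeta$ is arbitrary. Hence $\{z\ne0\}$ has measure $O(1/\lambda)$ in each compact subset of $\Omega$. It follows that $\eta_\lambda\to0$ as $\lambda\to\infty$.

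\textbf{Step 2: comparison of the data on $\{z=0\}$.} Take $\phi=\psi(1-|T_\ep(z)|)$, where $\psi$ is smooth and $|\psi|\le1$. Then
\[
\int\tau\cdot\nabla(\zeta\phi)=\int(1-|T_\ep(z)|)\,\tau\cdot\nabla(\zeta\psi)-\int\zeta\psi\,\operatorname{sign}(z)\,j_\ep .
\]
The first integral tends to $0$ with $\ep$, because $\tau=0$ on $\{z=0\}$. We use \eqref{test} and \eqref{kato}, and then take the supremum over $\psi$:
\[
\int_{\{z=0\}}\zeta|f^a-f_\lambda|\le2S+\eta_\lambda .
\]
Almost everywhere on $E\cap\{z=0\}$ we have $\nabla w=\nabla u$, so all the flows of $w$ vanish there. Proposition \ref{bdd}, applied to $w$, gives $f_\lambda=0$ almost everywhere on this set. Therefore $\int_E\zeta|f^a|\le2S+2\eta_\lambda$.

Letting $\lambda\to\infty$, we obtain $1_E|f^a|\,dx\le2|f^s|$ as measures on $\Omega$. The two sides are mutually singular, so the left one is zero.
\end{proof}

\section{Construction of pure equilibria}

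Theorem \ref{loc} says that almost every commuter who has to move starts where traffic is already passing. A small part of that traffic can carry him a short distance, to a place where he takes over another commuter's path. This replaces a random choice by one that depends on his position, as in the purification of nonatomic games \cite{Sc}. We make it exact by Baire's theorem, in the manner of \cite{Ce}.

\begin{prop}\label{pur}
Let $\mu,\nu\ge0$ have mass at most $1$, with $\nu-\mu=f$. If $\mu=h\sum_k\rho_k\,dx$ for a Borel function $h\ge0$, then the pure elements of $\Ec(\mu,\nu)$ contain a dense $G_\delta$ subset.
\end{prop}

\begin{proof}
Embed $\Lc$ in the Banach space $\mathbb B$ of continuous maps $[0,\infty)\to\RR^{d+N}$ having a limit at infinity. Define
\[
\Delta(Q)=\inf_{R\in C(\Ob;\mathbb B)}\int\min\big(1,\|\omega-R(e_0\omega)\|\big)\,dQ(\omega).
\]
This function is upper semicontinuous. By Lusin's theorem, Borel maps $R$ with finitely many values may also be used as competitors. If $\Delta(Q)=0$, then $\omega$ is a $Q$-almost everywhere limit of functions of $e_0(\omega)$, so $Q$ is pure.

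By Baire's theorem, it suffices to prove the following. For $Q\in\Ec(\mu,\nu)$ and $\ep\in(0,1)$, there is $Q'\in\Ec(\mu,\nu)$ with $\Delta(Q')\le C\ep$, at bounded Lipschitz distance at most $C\ep$ from $Q$.

Partition $\Lc$ into Borel sets $\Cc_0,\dots,\Cc_J$ such that $Q(\Cc_0)\le\ep$ and the others are nonempty with diameter at most $\ep$. Disintegrate $Q=\int Q_x\,d\mu(x)$ with respect to $e_0$ and set $\vartheta_j(x)=Q_x(\Cc_j)$. Choose $\tau\in(0,\ep)$ with $\tau\int L\,dQ\le\ep$, and let $c=\tau/(J+1)$.

On the parameter interval $[0,L]$ of $\omega$, consider the measure $\lambda^\omega=h(\gamma(s))\,ds$. By Lemma \ref{lemE},
\begin{equation}\label{avg}
\int\gamma_\#\lambda^\omega\,dQ(\omega)=\mu .
\end{equation}
For almost every $\omega$, the measure $\gamma_\#\lambda^\omega$ is finite. It has no atoms, because $\dot\gamma\ne0$ almost everywhere.

\textbf{Step 1: labelling the origins.} Given a Borel partition $A_0,\dots,A_J$ of $\Ob$, let $\mathcal B$ be the set of curves such that
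\[
\max_j\ \sup_s\Big|\int_0^s(1_{A_j}-\vartheta_j)(\gamma)\,d\lambda^\omega\Big|>c .
\]
We claim that some partition satisfies $\int_{\mathcal B}\lambda^\omega([0,L])\,dQ\le\ep$.

Give each dyadic cube $I$ of side $2^{-n}$ an independent random label, equal to $j$ with probability the $\mu$-average of $\vartheta_j$ on $I$. Cubes of zero measure get any label. Let $A_j$ be the union of the cubes labelled $j$, intersected with $\Ob$.

The averages converge to $\vartheta_j$ $\mu$-almost everywhere. So by \eqref{avg}, for almost every $\omega$ and every $s$, the expectation of the integral above tends to $0$. Its variance is at most $\sum_I(\gamma_\#\lambda^\omega(I))^2$, which also tends to $0$. Cutting $[0,L]$ into finitely many intervals of $\lambda^\omega$-measure at most $c/2$, we see that the probability that $\omega\in\mathcal B$ tends to $0$. Fubini's theorem and dominated convergence prove the claim.

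\textbf{Step 2: rerouting.} For each $\omega$ and $j$, define measures on $[0,L]$ by
\[
\lambda_j^{\rm out}=(1-\tau)\vartheta_j(\gamma)\lambda^\omega,\qquad
\lambda_j^{\rm in}=\begin{cases}(1-\tau)1_{A_j}(\gamma)\lambda^\omega&\text{if }\omega\notin\mathcal B,\\ \lambda_j^{\rm out}&\text{if }\omega\in\mathcal B.\end{cases}
\]
The loads $n_j(s)=c+\lambda_j^{\rm in}([0,s])-\lambda_j^{\rm out}([0,s])$ are nonnegative, and $\sum_jn_j(s)=\tau$. Let $\varpi_j^\omega$ be the monotone coupling of
\[
c\,\delta_0+\lambda_j^{\rm in}\qquad\text{and}\qquad\lambda_j^{\rm out}+n_j(L)\,\delta_L ,
\]
where $\delta_0$ and $\delta_L$ are Dirac masses. It is carried by pairs $s\le s'$, and the pairs with $s\le s_0<s'$ have mass $n_j(s_0)$.

Choose $(\omega,j,s,s')$ according to $dQ(\omega)\,d\varpi_j^\omega(s,s')$, summed over $j$, and follow $\omega$ from $s$ to $s'$. If $s'=L$, stop. If $s'<L$, continue along a tail $\omega'$ drawn from $Q_{\gamma(s')}$ conditioned on $\Cc_j$. Let $Q'$ be the resulting measure on $\Lc$. The construction is measurable, since monotone couplings are given by quantile functions.

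We have $\sum_j(c\delta_0+\lambda_j^{\rm in})=\tau\delta_0+(1-\tau)\lambda^\omega$, so \eqref{avg} gives ${e_0}_\#Q'=\mu$. Again by \eqref{avg}, the tails of index $j$ have law $(1-\tau)Q|_{\Cc_j}$. Together, the tails contribute $(1-\tau)m_k^Q$ to the flows and $(1-\tau)\nu$ to the final marginal. Since $\sum_jn_j=\tau$, the first pieces contribute $\tau m_k^Q$ to the flows, and the curves without a tail contribute $\tau\nu$ to the final marginal. Hence $Q'\in\Ec(\mu,\nu)$.

\textbf{Step 3: estimates.} A new curve with tail $\omega'$ is within $C(s'-s)$ of $\omega'$. The integral of $s'-s$ equals $\tau\int L\,dQ\le\ep$, and the tails have law $(1-\tau)Q$. So $Q'$ is within $C\ep$ of $Q$.

Choose $\omega_j\in\Cc_j$ for $j\ge1$ and set $R=\omega_j$ on $A_j$, with any constant value on $A_0$. The choices with $s=0$, $s'=L$, $\omega\in\mathcal B$ or $j=0$ have total mass at most $4\ep$. Every other new curve starts in $A_j$ and lies within $\ep+C(s'-s)$ of $\omega_j$. Thus $\Delta(Q')\le C\ep$.
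\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Theorem \ref{loc}, $f_-$ equals the absolutely continuous part of $f_+$ almost everywhere on $E$. Therefore
\[
\mu=f_-1_{\Omega\setminus E},\qquad \nu=f_+-f_-1_E
\]
are nonnegative measures with $\nu-\mu=f$, and $\mu\ll\sum_k\rho_k\,dx$. Proposition \ref{pur} gives a pure $Q\in\Ec(\mu,\nu)$. Assign to each $x\in E$ the constant curve at $x$. The resulting measure is pure and belongs to $\Ec(f_-,f_+)$, so it is an equilibrium.

If $f_+\in L^1$, then $\nu=f_+1_{\Omega\setminus E}\ll\sum_k\rho_k\,dx$ as well. The proof of Proposition \ref{pur} uses only the properties in Lemma \ref{lemE}, so it also applies to the reversed curves, with directions $-v_k$. The two dense $G_\delta$ sets intersect. For $Q$ in their intersection, each endpoint determines the curve. So $T$ is invertible almost everywhere outside $E$, and it is the identity on $E$.
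\end{proof}

\section{The isotropic model}

In the model of \cite{CJS,BCS} there is one family, which allows every direction. A path is a $1$-Lipschitz curve $\gamma$ in $\Ob$, constant after time $L$, with $\ell(s)=\min(s,L)$. The cost is $g(m)=1+m^{q-1}$. Now
\[
F(\xi)=\tfrac1p(|\xi|-1)_+^p,\qquad \sigma=\nabla F(\nabla u),\qquad \rho=|\sigma|,\qquad E=\{\sigma=0\}.
\]

\begin{theo}\label{iso}
In the isotropic model, for every $q>1$, Theorems \ref{main} and \ref{loc} hold with Assumptions \ref{A1}--\ref{A4} replaced by Assumption \ref{A4} alone.
\end{theo}

\begin{proof}
The field $\sigma$ is the unique minimizer of $\int(|\sigma|+|\sigma|^q/q)$ under the divergence constraint. For a measure $Q$ on paths, the field $\sigma^Q=\int\gamma_\#(\dot\gamma\,ds)\,dQ$ satisfies
\[
|\sigma^Q|\le\int\gamma_\#(|\dot\gamma|\,ds)\,dQ\le m^Q .
\]
If $Q\in\Ec(\mu,\nu)$, uniqueness gives $\sigma^Q=\sigma$ and equality throughout. Lemma \ref{lemE} follows as before, and Sections 4 and 5 apply without change. It remains to prove Proposition \ref{bdd}.

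Use the notation of Section 3 with $N=1$, $y=|\nabla u_n|-1$ and $e=\nabla u_n/|\nabla u_n|$. The regularized flux is $\sigma_n=\beta_n(y)e+\kappa\nabla u_n$. The proof of Lemma \ref{approx} is unchanged. Indeed, for vectors $\xi=(1+y)e$ and $\xi'=(1+y')e'$,
\[
(\beta_n(y)e-\beta_n(y')e')\cdot(\xi-\xi')\ge(\beta_n(y)-\beta_n(y'))(y-y').
\]

Let $V=\Phi'(y)e$, which vanishes where $y\le0$. Where $y>0$, the Jacobians of $\sigma_n$ and $V$ are $A\nabla^2u_n$ and $B\nabla^2u_n$. In an orthonormal frame starting with $e$, the matrices $A$ and $B$ are diagonal, with entries
\[
A_1=\beta_n'+\kappa,\quad B_1=\Phi'',\qquad A_i=\frac{\beta_n}{1+y}+\kappa,\quad B_i=\frac{\Phi'}{1+y}\quad(i\ge2).
\]
Let $u_{ij}$ be the entries of $\nabla^2u_n$ in this frame. Redefine $D=\sum_{i,j}A_iB_ju_{ij}^2$, with $D=0$ where $y\le0$. The bounds of Steps 1 and 2 in Lemma \ref{cacc} give $B_i/A_i\le CH^{\alpha-2}/\Pi$ for every $i$. Hence $|\dv V|^2\le CH^{\alpha-2}D/\Pi$. Integrating by parts,
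\[
\int\zeta^2D=-\int f\dv(\zeta^2V)+\sum_i\int(\sigma_n)_i\dv(V\partial_i\zeta^2).
\]
The right-hand side is controlled, so Lemma \ref{cacc} holds.

Finally, $\sigma_n$ is parallel to $e$, and $D\ge c(\pi_1+\kappa)H^{\alpha-2}h_1^{p+2}u_{11}^2$. So \eqref{flux} holds for $|\sigma_n\cdot\nabla\theta|^2$, with $1+y^2$ in place of $|y|^2$. The proof ends as in Section 3.
\end{proof}

\section{Counterexamples}

\subsection{No optimal map without congestion}

\begin{proof}[Proof of Theorem \ref{ex}(1)]
\textbf{Step 1: disjoint graphs issuing from a set of positive area.} A \emph{tube} is a set
\[
\{(t,y):\ t_0\le t\le1,\ \phi^-(t)\le y\le\phi^+(t)\},
\]
where $\phi^-<\phi^+$ are $1$-Lipschitz and constant on an interval $[t_0,t_0+l]$. The rectangle over that interval is its \emph{head}. Start with the unit square, which is its own head.

At stage $n\ge1$ put $\ep=2^{-n-3}$. Cut each head, of width $l$, into at least two equal horizontal strips of height $h\le\ep l$. In each strip, identified with $[0,l]\times[0,h]$, keep the two disjoint sets
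\begin{gather*}
\big\{0\le t\le l,\ \min((t-l/2)_+,(1-2\ep)h)\le y\le(1-\ep)h\big\},\\
[l/2+h,l]\times[0,(1-3\ep)h].
\end{gather*}
Beyond the old head, continue their boundaries as fixed convex combinations of $\phi^-$ and $\phi^+$. We obtain disjoint tubes inside the old one. As their heads take $[0,l/2]\times[0,(1-\ep)h]$ and the second set above. The new heads cover at least the fraction $1-4\ep$ of the old one. The widths of the heads and the thicknesses of the tubes are at least halved.

The points lying in a head at every stage form a totally disconnected compact set $S$ of positive area. For $a\in S$, the nested tubes containing $a$ intersect in the graph of a $1$-Lipschitz function $\phi_a$ on $[a_1,1]$, starting at $a$. These graphs are disjoint and their union is compact. The map sending a point of the union to the origin of its graph is continuous. Moreover, $a\mapsto\phi_a(1)$ is continuous and injective.

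\textbf{Step 2: the data.} Let $f_-$ be normalized Lebesgue measure on $S$. Let $\Lambda$ be the distribution function of $\phi_a(1)$ under $f_-$; it is continuous. Extend the graphs by
\[
\phi_a(t)=\phi_a(1)+\min(t-1,1)\,\Lambda(\phi_a(1)),\qquad 1\le t\le3.
\]
They remain disjoint and $1$-Lipschitz. Their union $K\subset(-1,4)^2$ is compact and the origin map $K\to S$ is continuous. So the graphs are the connected components of $K$.

The variable $\Lambda(\phi_a(1))$ is uniform on $[0,1]$. When $\phi_a(3)$ lies in an interval $I$, this variable lies in an interval of length $|I|$. Hence $\phi_a(3)$ has a density at most $1$. Take $t$ uniform on $[2,3]$ and independent of $a$, and let $f_+$ be the law of $(t,\phi_a(3))$. Its density is at most $1$. Finally, choose a smooth $\delta\ge1$ with $\{\delta=1\}=K$.

\textbf{Step 3: the optimal plan.} We have $c(x,x')\ge x_1'-x_1$. If equality holds and $x\ne x'$, a minimizing curve lies in $K$, so $x$ and $x'$ belong to the same graph. The law of $(a,(t,\phi_a(3)))$ is a plan that achieves equality. Hence every optimal plan achieves it almost everywhere.

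Each graph contains exactly one point of $S$. So in an optimal plan the destination determines the origin, and the plan is unique. It spreads each origin uniformly over a segment, and is not induced by a map.
\end{proof}

\subsection{Demand without traffic when $q>2$}

\begin{proof}[Proof of Theorem \ref{ex}(2)]
Build a Cantor set $Y\subset[0,1]$ by removing, at stage $n\ge1$, a middle interval of length $d_n=2^{-n}/(4n^2)$ from each remaining interval. Then $|Y|>0$. For each of the $2^n$ intervals $I$ left at stage $n$, place a smooth bump of mass $2^{-n}|Y|$ in $\sup I+(d_n/4,d_n/2)$. All the bumps are rescaled from a fixed nonnegative one.

Let $s_n$ be the distribution function of the bumps of stage $n$, and let $s_\infty(t)=|Y\cap(-\infty,t]|$. Then
\[
s_n\le s_{n+1}\le s_\infty\le s_n+2^{-n},\qquad 0\le s_n'\le Cn^2,\qquad |s_n''|\le C2^nn^4 .
\]
The difference $s_\infty-s_n$ vanishes at distance greater than $2^{-n}$ from $Y$. The derivative $s_n'$ is nonzero only at distance between $d_n/4$ and $d_n/2$ from $Y$.

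Put $\alpha_n=s_{n+1}-s_n$ and $m_n=n+\lceil4\log_2n\rceil$, and define
\[
\tilde\sigma(x)=\sum_{n\ge1}\Big(\alpha_n(x_1)\,s_{m_n}'(x_2),\ \ \alpha_n'(x_1)\,(s_\infty-s_{m_n})(x_2)\Big).
\]
The $n$th term is bounded by $C2^{-n}n^2$, has Lipschitz constant at most $Cn^8$, and has divergence $\alpha_n'(x_1)1_Y(x_2)$. So the series converges uniformly, and
\[
\dv\tilde\sigma=(1_Y-s_1')(x_1)\,1_Y(x_2).
\]

Let $r=\operatorname{dist}(x,Y\times Y)$. The $n$th term vanishes unless $c\,2^{-n}n^{-6}\le r\le2^{1-n}$. Consequently $\tilde\sigma=0$ on $Y\times Y$ and, off this set,
\begin{equation}\label{logs}
|\tilde\sigma|\le Cr\log^9(e+1/r),\qquad |\nabla\tilde\sigma|\le C\log^9(e+1/r).
\end{equation}
The first component of $\tilde\sigma$ is nonnegative. In the second, at most two terms are nonzero at any point, and each is at most $Cn^22^{-m_n}\le Cd_{n+1}\le Cr$.

Hence, for $M$ large, the field $\sigma=\tilde\sigma+(M\min(r,(2-r)_+),0)$ satisfies $|\sigma_2|\le\sigma_1$. It has compact support in $\Omega=(-3,4)^2$. Its divergence is bounded, and equals $1$ almost everywhere on $Y\times Y$, where $\sigma=0$.

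Write $\sigma=\rho_+(1,1)+\rho_-(1,-1)$, with $\rho_\pm\ge0$. Since $q>2$, \eqref{logs} shows that the functions $\rho_\pm^{q-1}$ are Lipschitz. Take all $a_k$ equal to a small $\ep>0$. Set $\delta_\pm=1-\ep\rho_\pm^{q-1}>0$ for the directions $(1,\pm1)$, and $\delta_k=1$ for the other two. Then $u(x)=x_1$ solves \eqref{pde} with flows $\rho_+,\rho_-,0,0$ and $f=-\dv\sigma$. But $f=-1$ almost everywhere on $Y\times Y\subset E$.
\end{proof}

\end{document}
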